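\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Robustness--Sparsity Trade-off of the 1-path-norm\\ of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how far a shallow network of bounded
1-path-norm can be compressed while remaining adversarially robust. Consider a
network with $m$ inputs and unit 1-path-norm that classifies with margin
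$\gamma$ under $\ell_\infty$ perturbations of radius $R\gg\gamma$. Below the
radius $\gamma$ that the path-norm certifies from this margin,
$\widetilde O(\gamma^{-2})$ nonzero weights suffice. Above it the cost jumps:
retaining radius $\rho$ takes $\widetilde\Theta(m\rho^2/(\gamma R)^2)$ weights
in the worst case. The upper bound is attained by pruning followed by randomized
smoothing. The lower bound holds for all classifiers of the corresponding
description length, regardless of architecture or training. On the same tasks,
discarding any $1\%$ of the input coordinates reduces the robust radius of every
classifier to $\widetilde O(\gamma)$, although accuracy needs only
$\widetilde O(\gamma^{-2})$ coordinates.
\end{abstract}

\section{Introduction}

Sparsity and robustness are often required of the same network, and the
\textit{1-path-norm} \citep{neyshabur} is a natural way of asking for both.
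\citet{latorre} showed that it bounds the $\ell_\infty$-Lipschitz constant of a
shallow network, and that its proximal mapping can be computed exactly and
yields sparse iterates. They also raised the question of what this regularizer
implies for the robustness and the sparsity of the resulting networks.

As far as the Lipschitz bound goes, the two goals are compatible. A network with
unit 1-path-norm and margin $\gamma$ is robust at every radius below $\gamma$,
which we call the \textit{certified radius}. Sampling paths
\citep{pisier,barron,barronklusowski} produces a network whose size does not
depend on the dimension, with no larger path-norm and nearly the same margin on
most of the data. The certificate therefore survives pruning.

However, the path-norm ignores cancellations between neurons, and a network can
be far more robust than its certificate indicates. Existing lower bounds on the
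size of robust models do not say what becomes of this additional robustness.
They concern the interpolation of noisy labels \citep{bubecksellke}, or tasks
that have no small robust classifier to begin with \citep{li}.

This leads us to ask: \textit{can robustness beyond the path-norm certificate be
carried by a sparse model? If not, how many weights does each additional unit of
radius cost?} We answer both questions in the worst case over tasks. Our
contributions are as follows.

\textbf{Trade-off. }Suppose that some network of unit 1-path-norm has margin
$\gamma$ under perturbations of radius $R$. For the range of parameters in
Theorem~\ref{thm:main}, the size needed for radius $\rho$ is
\[
\widetilde O\!\left(\frac1{\gamma^2}\right)\ \text{ when }\rho\ll\gamma,
\qquad
\widetilde\Theta\!\left(\frac{m\rho^2}{\gamma^2R^2}\right)\ \text{ when }
\gamma\ll\rho\le R/2,
\]
where the tildes and $\ll$ hide powers of $\log m$. Thus the cost jumps at the
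certified radius, and grows quadratically afterwards. The lower bound is
unconditional, involves no label noise, and applies to arbitrary classifiers.

\textbf{Pruning. }The upper bound is attained by a sampling procedure that never
computes an adversarial example (Algorithm~\ref{alg:prune}). Smoothing its
output converts the slack between $\rho$ and $R$ into a saving of a factor
$(R/\rho)^2$.

\textbf{Feature selection. }On our hard tasks, a classifier that ignores any
fixed fraction of the inputs has robust radius $\widetilde O(\gamma)$, even when
$R$ is nearly constant (Theorem~\ref{thm:lower}). No choice of the discarded
features, and no retraining, avoids this collapse.

\textbf{Fixed margins. }The jump is not caused by the logarithms. For fixed
$\gamma$ and $m\to\infty$, a bounded number of weights suffices at radius
$\gamma/2$, whereas $\Omega(m)$ input coordinates can be necessary at radius
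$C\gamma$, for an absolute constant $C$ (Theorem~\ref{thm:fixed}).

\section{Problem Setup}

We study shallow networks of arbitrary width $n$, together with their
1-path-norm:
\[
h(x)=b_0+\sum_{i=1}^n v_i\,\sigma(w_i^Tx+b_i),\qquad
P(h)=\sum_{i=1}^n\sum_{j=1}^m|v_iw_{ij}|.
\]
The activation $\sigma$ is 1-Lipschitz, and
$\sigma(\lambda t)/\lambda\to\max\{t,0\}$ as $\lambda\to\infty$. ReLU, ELU and
softplus are examples. The certificate of \citet[Theorem 1]{latorre} reads
\begin{equation}\label{eq:cert}
|h(x)-h(x')|\le P(h)\,\|x-x'\|_\infty .
\end{equation}
A \textit{task} is a distribution of pairs $(x,y)\in[-1,1]^m\times\{\pm1\}$. A
\textit{classifier} is any Borel map $f:\R^m\to\{\pm1\}$, and its robust error
at radius $\rho$ is
\[
\err_\rho(f)=\Pr\big[f(x+\delta)\ne y\text{ for some }\|\delta\|_\infty\le\rho\big].
\]

\begin{definition}[Separable tasks]
A task is $(\gamma,R)$-separable if there is a network $h$ with $P(h)\le1$ such
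that, almost surely, $y\,h(x+\delta)\ge\gamma$ for all $\|\delta\|_\infty\le R$.
We call $h$ a witness.
\end{definition}

To obtain lower bounds that do not depend on an architecture, we measure size in
bits.

\begin{definition}[Robust description length]
Given $m,\gamma,R$, let $B(\rho)$ be the least $B$ for which a single list of at
most $2^B$ classifiers contains, for every $(\gamma,R)$-separable task, a member
with $\err_\rho\le1/4$.
\end{definition}

A network of any depth with $S\le\mathrm{poly}(m)$ nonzero parameters, each
stored with $\mathrm{polylog}(m)$ bits, is described by $\widetilde O(S)$ bits.
Hence a lower bound on $B(\rho)$ bounds the number of weights of such networks.
Our upper bounds count both bits and nonzero weights.

\begin{theorem}[Robustness--sparsity trade-off]\label{thm:main}
Let $m$ be sufficiently large, and let $m^{-1/10}\le\gamma\le R\le\log^{-4}m$.
If $\rho\le\gamma/(2\log m)$, then $B(\rho)\le\gamma^{-2}\log^4m$. If
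$\gamma\log^7m\le\rho\le R/2$, then
\[
\frac{m\rho^2}{\gamma^2R^2}\,\log^{-21}m\ \le\ B(\rho)\ \le\
\frac{m\rho^2}{\gamma^2R^2}\,\log^4m .
\]
\end{theorem}

The upper bounds are proved in Section~\ref{sec:prune}, and the lower bound in
Section~\ref{sec:lower}. We have not optimized the powers of $\log m$, so the
statement is of asymptotic interest. Logarithms are natural unless a base is
shown, and $c,C$ denote positive constants that may change from line to line.

\section{The Pruning Method}\label{sec:prune}

Call \textit{profile} the zero function, and any function
$t\mapsto\pm(\sigma(\lambda t+b)-\sigma(b))/\lambda$ with $\lambda>0$. A profile
$\varphi$ is 1-Lipschitz and vanishes at $0$. The map $x\mapsto\varphi(a^Tx)$ is
one neuron plus a constant, and has 1-path-norm at most $\|a\|_1$.

If $P(h)\le1$, then there is a random profile $\varphi$ and a random vector $a$
with $\|a\|_1=1$ such that
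\begin{equation}\label{eq:rep}
h(x)=h(0)+\E\,\varphi(a^Tx).
\end{equation}
Indeed, select neuron $i$ with probability $|v_i|\|w_i\|_1$, and take
$\lambda=\|w_i\|_1$, $a=w_i/\lambda$, $b=b_i$ and the sign of $v_i$. With the
remaining probability take $\varphi=0$.

We approximate $(\varphi,a)$ at every level $j\ge0$. Given $a$, draw independent
signed basis vectors, each equal to $\sign(a_l)\mathbf e_l$ with probability
$|a_l|$, and let $a^{(j)}$ be the mean of the first $2^j$ of them. By the usual
entropy bound for Lipschitz functions, the set of profiles contains a
$2^{-j/2}$-net, in the supremum norm on $[-2,2]$, with at most $\exp(C2^{j/2})$
elements. Fix these nets once and for all, and let $\varphi_j$ be a net point
nearest to $\varphi$. Put
\[
G_j(x)=\varphi_j\big(x^Ta^{(j)}\big),\qquad G_{-1}=0 .
\]

\begin{algorithm}[ht]
\caption{Multilevel pruning}\label{alg:prune}
\textbf{Input:} a network $h$ with $P(h)\le1$, integers $J,T\ge1$.
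\begin{algorithmic}[1]
\State $\tilde h\leftarrow h(0)$, rounded to a multiple of $2^{-J}$
\For{$j=0,\dots,J$}
\State Add to $\tilde h$ the mean of $n_j=\lceil T2^{-j}\rceil$ fresh independent copies of $G_j-G_{j-1}$
\EndFor
\State \Return $\tilde h$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Pointwise error]\label{lem:point}
The output satisfies $P(\tilde h)\le2J+1$ and has at most $C(JT+2^J)$ nonzero
weights. For each $x\in[-2,2]^m$, writing $X(x)=\tilde h(x)-\E\tilde h(x)$,
\[
|\E\tilde h(x)-h(x)|\le C2^{-J/2},\qquad \E\exp\big(cT\,X(x)^2/J\big)\le2 .
\]
\end{lemma}

\begin{proof}
Each $G_j$ has 1-path-norm at most $1$ and at most $2^j+1$ nonzero weights,
which gives the first two claims. Next,
\[
|G_j(x)-\varphi(a^Tx)|\le2^{-j/2}+|(a^{(j)}-a)^Tx| .
\]
By Hoeffding's inequality, conditionally on $(\varphi,a)$, the right-hand side
has sub-Gaussian norm at most $C2^{-j/2}$. The expectations of the levels
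telescope to $\E G_J(x)$, so \eqref{eq:rep} bounds the bias.

The difference $G_j(x)-G_{j-1}(x)$ also has sub-Gaussian norm at most
$C2^{-j/2}$; for $j=0$ use $|G_0(x)|\le2$. Since $X(x)$ is a sum of independent
centered terms, its squared sub-Gaussian norm is at most
$C\sum_j2^{-j}/n_j\le CJ/T$.
\end{proof}

An adversary chooses among exponentially many points, so pointwise control is
not enough. Smoothing reduces the effective number of choices. Let $\nu$ be the
density $(2/R)\cos^2(\pi t/R)$ on $[-R/2,R/2]$, and define
\[
\mathcal S\tilde h(x)=\E_\omega\,\tilde h(x+\omega),\qquad\omega\sim\nu^{\otimes m}.
\]
This is the same sparse network, with the activation of each neuron replaced by
an average of its translates. Smoothing adds no parameters.

\begin{lemma}[Cost of a shift]\label{lem:shift}
For $0<\rho\le R/2$ there is a density $\bar\nu$ on $[-R,R]$ such that
$\KL(\nu(\cdot-\delta)\,\|\,\bar\nu)\le C\rho^2/R^2$ for all $|\delta|\le\rho$.
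\end{lemma}

\begin{proof}
By scaling, assume $R=1$. Take $\bar\nu=(1-\rho^2)\nu+\rho^2/2$ on $[-1,1]$.
Since $\sqrt\nu$ is Lipschitz on $\R$, we have
$|\nu(\cdot-\delta)-\bar\nu|\le C\rho(\sqrt\nu+\rho)$. Also
$\bar\nu\ge c(\sqrt\nu+\rho)^2$ on $[-1,1]$. Hence the $\chi^2$-divergence,
which dominates the KL divergence, is at most $C\rho^2$.
\end{proof}

\begin{theorem}[Pruning guarantees]\label{thm:upper}
Let $\gamma,\beta\in(0,1/2]$ and $R\le1$, and let $h$ be a witness for a
$(\gamma,R)$-separable task. Set $J=\lceil\log_2(C/\gamma^2)\rceil$. For
suitable $T$, Algorithm~\ref{alg:prune} has the following outcomes.
\begin{enumerate}
\item A network $\tilde h$ with at most $CJ^2\gamma^{-2}\log(1/\beta)$ nonzero
weights, such that $\err_\rho(\sign\tilde h)\le\beta$ for $\rho\le\gamma/(4J+4)$.
\item Given $0<\rho\le R/2$, a network $\tilde h$ with at most
$CJ^2\gamma^{-2}\big(m\rho^2/R^2+\log(1/\beta)\big)$ nonzero weights, such that
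$\err_\rho(\sign\mathcal S\tilde h)\le\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, let $\Pi_x$ be the point mass at $x$ and let $K=0$. In part 2, let
$\Pi_x$ be the translate of $\bar\nu^{\otimes m}$ by $x$ and let
$K=Cm\rho^2/R^2$. Take $T=\lceil CJ\gamma^{-2}(K+\log(2/\beta))\rceil$.

By Lemma~\ref{lem:point} and Fubini's theorem, some outcome satisfies
$\E_x\E_{\Pi_x}\exp(cTX^2/J)\le2$. For this outcome, the inner expectation is at
most $2/\beta$ on a set of inputs $x$ of probability at least $1-\beta$. For such
$x$, and every $Q$ with $\KL(Q\|\Pi_x)\le K$, the Donsker--Varadhan inequality
gives
\[
(\E_QX)^2\le\E_QX^2\le\frac{J}{cT}\big(K+\log(2/\beta)\big)\le\frac{\gamma^2}{16}.
\]
The bias is at most $\gamma/4$ by the choice of $J$. Therefore
$|\E_Q\tilde h-\E_Qh|\le\gamma/2$.

In part 1 this says that $y\tilde h(x)\ge\gamma/2$, and we conclude by
\eqref{eq:cert}. In part 2, for $\|\delta\|_\infty\le\rho$, let $Q$ be the law
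of $x+\delta+\omega$. Lemma~\ref{lem:shift} gives $\KL(Q\|\Pi_x)\le K$, and $Q$
is supported within distance $R$ of $x$. Hence $y\,\E_Qh\ge\gamma$, and
$y\,\mathcal S\tilde h(x+\delta)\ge\gamma/2$.
\end{proof}

\paragraph{Description length of the output.} We may assume $|h(0)|\le2$, since
otherwise the label is constant and $\pm1$ is a witness. A copy of $G_j-G_{j-1}$
is specified by $2^j$ signed coordinates and two net points, that is, by
$C2^j\log(2m)$ bits. The bounds of Theorem~\ref{thm:upper}, multiplied by
$C\log(2m)$, therefore bound the number of bits. When $\gamma\ge m^{-1/10}$ and
$m$ is large, we have $4J+4\le2\log m$. Taking $\beta=1/4$ proves both upper
bounds of Theorem~\ref{thm:main}.

\section{Tasks That Cannot Be Pruned}\label{sec:lower}

Throughout this section $\varepsilon\in(0,1)$ is fixed, constants may depend on
$\varepsilon$, and
\begin{equation}\label{eq:range}
\gamma\ge m^{-1/10},\qquad\gamma\log^7m\le\rho\le R\le\log^{-4}m .
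\end{equation}
The notation $o(1)$ refers to $m\to\infty$, uniformly over this range.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m$ be sufficiently large, and let $\mathcal L$ be a list of classifiers
with $\log_2|\mathcal L|\le m\rho^2/(\gamma^2R^2\log^{21}m)$. There is a
$(\gamma,R)$-separable task on which
\begin{enumerate}
\item every $f\in\mathcal L$ has $\err_\rho(f)\ge0.49$;
\item every classifier, listed or not, that ignores at least $\varepsilon m$
input coordinates has robust error at least $0.49$ at radius $\gamma\log^7m$.
\end{enumerate}
\end{theorem}

Part 1 completes the proof of Theorem~\ref{thm:main}. In the construction, the
label is weakly correlated with each of many interactions between coordinates.
A network that averages all of them is robust, because their gradients cancel.
We will show that no classifier obtains such cancellation without knowing many
of the interactions.

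\subsection{The construction}

Set
\[
\theta=\frac\gamma R,\quad
D=\Big\lfloor\frac1{\theta^2\log^2m}\Big\rfloor,\quad
k=2\Big\lceil\frac{100\log m}\varepsilon\Big\rceil,\quad
N=\Big\lfloor m-\frac m{\log m}\Big\rfloor,\quad
\kappa=R\log^4m .
\]
By \eqref{eq:range}, we have $\log^{11}m\le D\le m^{1/5}$ and $\kappa\le1$.
Elements of $[N]$ are called \textit{variables}. An \textit{edge} is a set of $k$
variables, and a \textit{row} is a family of $D$ pairwise disjoint edges. A
variable lies in a row if it belongs to one of the edges of that row.

\begin{lemma}[Design]\label{lem:design}
There are $r$ rows, with $N/(9k)\le r\le N/(4k)$, such that:
\begin{enumerate}
\item[(D1)] Two rows share at most one variable, and each variable lies in at
most $D$ rows.
\item[(D2)] If $|U|\le N/16$, at most $|U|$ edges have more than $k/2$ variables
in $U$.
\item[(D3)] If $|I|\ge\varepsilon N/2$, at most $N$ edges have fewer than
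$\varepsilon k/4$ variables in $I$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:design}. Let $E_i$ be row $i$, let $E$ be the
set of all edges, and let $i(e)$ be the row of $e$. The number of edges $M=rD$
satisfies $cm/(\theta^2\log^3m)\le M\le m^2$.

Write $\iota=\sqrt{-1}$. For $s\in[-1,1]^E$, $u\in[-1,1]^N$ and $t\in[-1,1]^r$,
define
\[
\chi_e(u)=\cos\Big(\pi\sum_{j\in e}u_j\Big),\qquad
\psi_i(u)=\frac14\im\prod_{e\in E_i}\big(1+\iota\theta s_e\chi_e(u)\big),\qquad
q_i=1+\cos(\pi t_i)\,\psi_i(u).
\]
Since $(1+\theta^2)^{D/2}\le2$, we have $1/2\le q_i\le3/2$. Let $p_s$ be the law
with density $\prod_iq_i$ relative to the uniform probability measure on
$[-1,1]^{N+r}$. Under $p_s$ the vector $u$ is uniform, and the $t_i$ are
independent given $u$. For $e\in E_i$ we have
\begin{equation}\label{eq:affine}
\psi_i=\psi_i\big|_{s_e=0}+\theta s_e\chi_eQ_e,\qquad
Q_e=\frac14\re\prod_{e'\in E_i\setminus\{e\}}(1+\iota\theta s_{e'}\chi_{e'}),
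\qquad|Q_e|\le\frac12 .
\end{equation}
Neither $\psi_i|_{s_e=0}$ nor $Q_e$ involves the variables of $e$. In
particular, changing one variable changes $q_i$ by at most $\theta$.

The task combines several such laws. Let $H$ be the largest power of two with
$H\le\kappa^{-2}$, and let $\xi_1,\dots,\xi_H\in\{\pm1\}^H$ be the rows of a
Hadamard matrix. For $\alpha\in[-1,1]^{[H]\times E}$, define
$s^\ell\in[-1,1]^E$ by $s^\ell_e=\sin(\pi\alpha_{\ell e})$. The task
$\mathcal D_\alpha$ draws $y\in\{\pm1\}$ and $\ell\in[H]$ uniformly and
independently, and then sets
\[
(u,t)\sim p_{ys^\ell},\qquad x=(\xi_\ell,\ \kappa u,\ \kappa t).
\]
Since $H\le m^{1/5}$, we have $H+N+r\le m$. The remaining coordinates are zero,
and we omit them from the notation.

\begin{lemma}[Separability]\label{lem:sep}
Let $\alpha$ be uniformly distributed. With probability $1-o(1)$, the task
$\mathcal D_\alpha$ is within total variation distance $o(1)$ of a
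$(\gamma,R)$-separable task.
\end{lemma}

The proof is deferred to Appendix~\ref{app:sep}.

\subsection{Sensitivity of Lipschitz functions to the task}

The main step is to bound how fast the mean of an $\ell_\infty$-Lipschitz
function can change with $s$. We will charge the effect of each edge to some of
its variables. The next lemma does so without overloading any variable.

\begin{lemma}[Load balancing]\label{lem:load}
For every $\Delta\in[-1,1]^E$ there are subsets $\hat e\subseteq e$ with
$|\hat e|\ge k/2$ such that, for every variable $j$,
\[
\Big(\sum_{e:\,j\in\hat e}\Delta_e^2\Big)^{1/2}\le
\Lambda:=C\log m\,\Big(1+\frac{\|\Delta\|_2}{\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
Let $A_0=E$ and $U_0=\{j:\sum_{e\ni j}\Delta_e^2>16k\|\Delta\|_2^2/N\}$, so that
$|U_0|\le N/16$. Given $A_d$ and $U_d$, let $A_{d+1}$ consist of the edges of
$A_d$ with more than $k/2$ variables in $U_d$. Set $\hat e=e\setminus U_d$ for
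the other edges of $A_d$. Let $U_{d+1}$ consist of the variables that belong to
more than $2k$ edges of $A_{d+1}$.

By (D2) and counting, $|A_{d+1}|\le|U_d|$ and $|U_{d+1}|\le|A_{d+1}|/2$. Hence
all edges are handled in $C\log m$ rounds. For a given variable, round $0$
contributes at most $16k\|\Delta\|_2^2/N$ to the sum of squares, and each later
round contributes at most $2k$.
\end{proof}

\begin{lemma}[Sensitivity bound]\label{lem:sens}
Let $g:[-1,1]^{N+r}\to[0,1]$ be $L$-Lipschitz for the $\ell_\infty$-norm, and
let $\Phi(s)=\E_{p_s}g$. For all $s,\Delta\in[-1,1]^E$,
\begin{equation}\label{eq:sens}
|\Delta^T\nabla\Phi(s)|\le
C\theta L\log^2m\,\Big(1+\frac{\|\Delta\|_2}{\sqrt m}\Big)+\frac1m .
\end{equation}
Moreover, if $g$ ignores at least $\varepsilon k/4$ variables of an edge $e$,
then $|\partial\Phi/\partial s_e|\le m^{-3}$.
\end{lemma}

\begin{proof}
Expectations are taken under $p_s$, and $\E_j$ denotes conditional expectation
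given all coordinates except $u_j$. We call a quantity \textit{negligible} if it
is at most $m^Ce^{-c\log^2m}$. By \eqref{eq:affine},
\begin{equation}\label{eq:score}
\frac{\partial\Phi}{\partial s_e}=\theta\,\E\big[g\,\chi_eQ_eS_{i(e)}\big],
\qquad S_i=\frac{\cos(\pi t_i)}{q_i}.
\end{equation}
Given $u$, the $S_i$ are independent, centered and bounded by $2$.

\smallskip
\noindent\textit{Step 1: each variable is conditionally almost uniform.}
The conditional density of $u_j$ is proportional to the product of the $q_i$
over the rows that contain $j$. Let $\Omega_j$ be the event that the logarithm of
this product, as a function of $u_j$, has oscillation at most $1/4$. This event
is determined by the other coordinates. We claim that $\Pr[\Omega_j^c]$ is
negligible.

Fix $u$, and let $u'$ differ from it only in coordinate $j$. For the rows
containing $j$, the ratios $q_i(u',t_i)/q_i(u,t_i)$ are independent, have mean
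$1$, and lie in $[1-2\theta,1+2\theta]$. Their logarithms are bounded by
$2\theta$ in absolute value, because $q_i\ge1/2$, and have means in
$[-4\theta^2,0]$. There are at most $D$ of them, and $D\theta^2\le\log^{-2}m$.
By Hoeffding's inequality, their sum exceeds $1/10$ in absolute value with
negligible probability. The sum is $\pi\theta D$-Lipschitz in $u'_j$, so a union
bound over a grid of spacing $1/m$ proves the claim.

Put $z_j=\exp(\iota\pi u_j)$ and $\mu_j=\E_jz_j$. For a row $i$ containing $j$,
let $\mu_j^i$ be the same conditional mean computed with the factor $q_i$
removed. This factor changes the normalized conditional density by a ratio in
$[1-2\theta,1+2\theta]$. Also, $z_j$ has mean zero under the uniform law.
Consequently,
\begin{equation}\label{eq:mu}
|\mu_j^i-\mu_j|\le2\theta,\qquad\text{and}\qquad
|\mu_j^i|\le e^{1/4}-1+2\theta\le\tfrac12\ \text{ on }\Omega_j .
\end{equation}

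\smallskip
\noindent\textit{Step 2: telescoping along an edge.}
Fix $e\in E_i$ and a subset $\hat e\subseteq e$. We have
$\chi_e=\re\prod_{j\in e}z_j$. Replacing the factors $z_j$ with $j\in\hat e$ by
$\mu_j^i$, one at a time in increasing order of $j$, gives
\begin{equation}\label{eq:tele}
\prod_{j\in e}z_j=\sum_{j\in\hat e}(z_j-\mu_j^i)\,Y_{ej}+Y_e,\qquad
Y_e=\prod_{j\in\hat e}\mu_j^i\prod_{j\in e\setminus\hat e}z_j .
\end{equation}
Here $Y_{ej}$ is a product over $l\in e\setminus\{j\}$, whose factor is $\mu_l^i$
if $l\in\hat e$ and $l<j$, and $z_l$ otherwise. Thus $|Y_{ej}|\le1$. By
\eqref{eq:mu}, $\E|Y_e|$ is at most $2^{-|\hat e|}$ plus a negligible term.

For $l\in e\setminus\{j\}$, the quantity $\mu_l^i$ involves only the rows other
than $i$ that contain $l$. By (D1), none of these rows contains $j$. It follows
that $Y_{ej}$ depends neither on $u_j$, nor on $t_{i'}$ for any row $i'$
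containing $j$. The same holds for $Q_e$. Finally, the denominator of $S_i$
cancels the factor $q_i$ in the conditional density of $u_j$. The definition of
$\mu_j^i$ therefore gives
\begin{equation}\label{eq:center}
\E_j\big[Q_eY_{ej}S_i\,(z_j-\mu_j^i)\big]=0 .
\end{equation}

To prove the last assertion of the lemma, let $\hat e$ be the set of variables of
$e$ that $g$ ignores. Substitute \eqref{eq:tele} into \eqref{eq:score}. By
\eqref{eq:center}, only the term with $Y_e$ survives. Since $|gQ_eS_i|\le1$ and
$|\hat e|\ge50\log m$, this term is at most $m^{-3}$ in absolute value.

\smallskip
\noindent\textit{Step 3: cancellation at a variable.}
Now take the subsets $\hat e$ from Lemma~\ref{lem:load}, and put
\[
W_j=\sum_{e:\,j\in\hat e}a_{ej}S_{i(e)}\big(z_j-\mu_j^{i(e)}\big),\qquad
a_{ej}=\Delta_eQ_eY_{ej}.
\]
By \eqref{eq:score} and \eqref{eq:tele}, together with $M\le m^2$ and
$|\hat e|\ge k/2$,
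\begin{equation}\label{eq:sum}
|\Delta^T\nabla\Phi(s)|\le\theta\sum_j\big|\E[gW_j]\big|+m^{-2}.
\end{equation}
Condition on $u$, and on $t_i$ for all rows $i$ that do not contain $j$. This
fixes the coefficients $a_{ej}$, and they satisfy
$\sum_e|a_{ej}|^2\le\Lambda^2$. The edges containing $j$ belong to distinct
rows, so the $S_{i(e)}$ remain independent and centered. Decompose
\[
W_j=(z_j-\mu_j)\sum_ea_{ej}S_{i(e)}
+\sum_ea_{ej}S_{i(e)}\big(\mu_j-\mu_j^{i(e)}\big).
\]
Apply Hoeffding's inequality to the real and imaginary parts of
$\sum_ea_{ej}S_{i(e)}$. The first term is then at most $2\Lambda\log m$ in
modulus, except with negligible probability. The second is always at most
$4\theta\sqrt D\,\Lambda$, by \eqref{eq:mu} and the Cauchy--Schwarz inequality.
Hence $|W_j|\le3\Lambda\log m$ except with negligible probability. Note also
that $|W_j|\le2D$ always.

\smallskip
\noindent\textit{Step 4: using the Lipschitz constant.}
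By \eqref{eq:center}, $\E[gW_j]=\E[(g-\E_jg)W_j]$. On $\Omega_j$, the conditional
density of $u_j$ is at least $e^{-1/4}$ times the uniform density, so
\[
|g-\E_jg|\le\int_{-1}^1|\partial_jg|\,du_j\le3\,\E_j|\partial_jg| .
\]
Therefore $|\E[gW_j]|\le9\Lambda\log m\;\E|\partial_jg|$, up to a negligible
term. Since $g$ is $L$-Lipschitz for the $\ell_\infty$-norm,
$\sum_j|\partial_jg|\le L$ almost everywhere. Summing over $j$ in \eqref{eq:sum}
proves \eqref{eq:sens}.
\end{proof}

The two terms in the parentheses of \eqref{eq:sens} account for the two features
of the trade-off. The constant term places the jump at the certified radius, and
the Euclidean term gives the quadratic growth.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a classifier $f$. For $\ell\in[H]$, let $Z_\ell$ be the set of
$(u,t)\in[-1,1]^{N+r}$ with $f(\xi_\ell,\kappa u,\kappa t)=1$, and define
\[
g_\ell=\max\big\{0,\ 1-(\kappa/\rho)\operatorname{dist}_\infty(\cdot,Z_\ell)\big\},
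\]
with $g_\ell=0$ if $Z_\ell$ is empty. This function is $(\kappa/\rho)$-Lipschitz.
It equals $1$ where $f$ predicts $1$, and $0$ where $f$ predicts $-1$ robustly at
radius $\rho$. Writing $\Phi_\ell(s)=\E_{p_s}g_\ell$, we obtain on
$\mathcal D_\alpha$
\begin{equation}\label{eq:adv}
\err_\rho(f)\ge\frac{1-\Psi_f(\alpha)}2,\qquad
\Psi_f(\alpha)=\frac1H\sum_{\ell=1}^H\big(\Phi_\ell(s^\ell)-\Phi_\ell(-s^\ell)\big).
\end{equation}
Put $\eta=C\theta(\kappa/\rho)\log^2m=C\gamma\log^6m/\rho$, which is $o(1)$.

\textit{Part 1.} Integrate \eqref{eq:sens} along segments, taking $\Delta$ to be
half the difference of the endpoints. The Cauchy--Schwarz inequality over $\ell$
then gives, for all $\alpha,\alpha'$,
\[
|\Psi_f(\alpha)-\Psi_f(\alpha')|\le
\eta\Big(1+\frac{\|\alpha-\alpha'\|_2}{\sqrt{mH}}\Big)+\frac4m .
\]
The function $\Psi_f$ is odd, so the set $\{\Psi_f\le0\}$ has measure at least
$1/2$. Every $\alpha$ with $\Psi_f(\alpha)\ge0.01$ is at Euclidean distance at
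least $\sqrt{mH}/(200\eta)$ from this set.

For the uniform measure on a cube $[-1,1]^d$, the points at distance at least
$\tau$ from a set of measure at least $1/2$ have measure at most $e^{-\tau^2/2}$.
This is Gaussian concentration, transported by a 1-Lipschitz map
\citep[Ch.~2]{ledoux}. Since $H\ge\kappa^{-2}/2$,
\[
\Pr_\alpha[\Psi_f(\alpha)\ge0.01]\le\exp\Big(-\frac{cmH}{\eta^2}\Big)
\le\exp\Big(-\frac{c\,m\rho^2}{\gamma^2R^2\log^{20}m}\Big).
\]
By a union bound, with probability $1-o(1)$ we have $\Psi_f(\alpha)<0.01$ for
all $f\in\mathcal L$. Choose such an $\alpha$ that also satisfies
Lemma~\ref{lem:sep}. On the separable task supplied by that lemma,
\eqref{eq:adv} gives $\err_\rho(f)\ge0.495-o(1)$ for every $f\in\mathcal L$.

\textit{Part 2.} Keep this task, and apply \eqref{eq:adv} at radius
$\gamma\log^7m$, for which $\eta=o(1)$ still holds. If $f$ ignores
$\varepsilon m$ coordinates, then every $g_\ell$ ignores a set $I$ of at least
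$\varepsilon N/2$ variables. Let $A$ be the set of edges with fewer than
$\varepsilon k/4$ variables in $I$. By (D3), $|A|\le N$.

Let $\Delta$ agree with $s^\ell$ on $A$ and vanish elsewhere, so that
$\|\Delta\|_2\le\sqrt m$. Use \eqref{eq:sens} for $\Delta$, and the last
assertion of Lemma~\ref{lem:sens} for the edges outside $A$. For $|\tau|\le1$,
\[
\Big|\frac d{d\tau}\Phi_\ell(\tau s^\ell)\Big|\le2\eta+\frac1m+\frac M{m^3}=o(1).
\]
Thus $\Psi_f(\alpha)=o(1)$, uniformly over such classifiers, and their robust
error is at least $1/2-o(1)$.
\end{proof}

\section{Fixed Margins}

Theorem~\ref{thm:main} leaves a polylogarithmic window around the certified
radius. A simpler construction locates the jump up to an absolute constant, at
the price of a suboptimal dependence of the size on $\gamma$.

\begin{theorem}[Location of the jump]\label{thm:fixed}
There are absolute constants $c,C>0$ such that the following hold.
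\begin{enumerate}
\item Let $\gamma,\beta\in(0,1/2]$. Every $(\gamma,0)$-separable task has a
network $\tilde h$ with $P(\tilde h)\le1$, at most $C\gamma^{-4}\log(1/\beta)$
nonzero weights, and $\err_{\gamma/2}(\sign\tilde h)\le\beta$.
\item Let $0<\gamma\le c$ and $m\ge C\gamma^{-4}$. There is a
$(\gamma,1/4)$-separable task on which every classifier $f$ that depends on at
most $c\gamma^4m$ coordinates has $\err_{C\gamma}(f)\ge0.49$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:fixed}.

\begin{remark}[On the margin of the hard tasks]
The task of Theorem~\ref{thm:lower} is not $(2\gamma\log^7m,0)$-separable.
Otherwise, Theorem~\ref{thm:fixed} would give a network with $O(m^{2/5})$ weights
and robust error at most $1/4$ at radius $\gamma\log^7m$, contradicting part 2 of
Theorem~\ref{thm:lower}. Its witness therefore has the best possible ratio of
margin to 1-path-norm, up to logarithms. The collapse occurs for networks of the
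kind that path-norm regularization favors.
\end{remark}

\section{Related Work}

Our starting point is the work of \citet{latorre}, who connected the 1-path-norm
of \citet{neyshabur} with both Lipschitz constants and sparsity. Their sparsity
bound concerns the output of the proximal mapping. It does not address how much
robustness is attainable at a given sparsity. Moderate sparsity has been observed
to help robustness \citep{guo}, which does not conflict with our worst-case
bounds.

Compression by sampling goes back to Maurey \citep{pisier} and \citet{barron},
and was developed for paths by \citet{barronklusowski} and \citet{theisen}.
Algorithm~\ref{alg:prune} combines it with the multilevel Monte Carlo method
\citep{heinrich,giles}. Our bounds below the certified radius are direct
consequences of these techniques. Above it, we add randomized smoothing
\citep{lecuyer,cohen} and the PAC-Bayesian way of obtaining uniformity over a
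continuum \citep{audibert}.

The closest lower bounds are the laws of robustness
\citep{bln,bubecksellke,shmalo}, which relate model size to the Euclidean
Lipschitz constant needed to fit a noisy sample. Our final step, concentration
followed by a union bound over classifiers, follows the pattern of
\citet{bubecksellke}. Here the concentration is over the task rather than over
the inputs, and the conclusion concerns population error without label noise.
\citet{li} proved exponential size lower bounds for the robust classification of
separated data, and \citet{degwekar} constructed tasks on which robustness is
computationally hard. Neither setting assumes a robust shallow network of small
norm, which is the hypothesis that makes accuracy cheap and permits a matching
upper bound.

The local invisibility of random parity constraints is familiar from property
testing \citep{bogdanov,bensasson}, and it underlies Theorem~\ref{thm:fixed}.
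The products defining $\psi_i$ are the complex Riesz products of \citet{salem}.
Removing a factor before taking a conditional mean is the basic step of the
cavity method \citep{mezard}. To our knowledge, Lemma~\ref{lem:sens} and the
resulting trade-off are new.

\section{Future Work: Closing the Remaining Gaps}

The lower bounds allow classifiers of any depth, but Theorem~\ref{thm:upper}
uses a shallow witness. The trade-off for deep witnesses is not addressed here.
For shallow ones, it remains to remove the logarithmic factors, and to obtain
the sharp dependence on $\gamma$ when $R$ is an absolute constant. We also do not
know whether smoothing is needed in Theorem~\ref{thm:upper}. Finally, our lower
bounds on the number of coordinates allow real weights of unlimited precision,
whereas the quadratic lower bound counts bits.

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2011)]{audibert}
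J.-Y. Audibert and O. Catoni. Robust linear least squares regression.
\emph{Annals of Statistics}, 39, 2011.

\bibitem[Barron(1993)]{barron}
A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal
function. \emph{IEEE Transactions on Information Theory}, 39, 1993.

\bibitem[Barron and Klusowski(2019)]{barronklusowski}
A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric
entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

\bibitem[Ben-Sasson et~al.(2005)]{bensasson}
E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to
test. \emph{SIAM Journal on Computing}, 35, 2005.

\bibitem[Bogdanov et~al.(2002)]{bogdanov}
A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability
in bounded-degree graphs. In \emph{FOCS}, 2002.

\bibitem[Bubeck et~al.(2021)]{bln}
S. Bubeck, Y. Li, and D. Nagaraj. A law of robustness for two-layers neural
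networks. In \emph{COLT}, 2021.

\bibitem[Bubeck and Sellke(2021)]{bubecksellke}
S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. In
\emph{NeurIPS}, 2021.

\bibitem[Cohen et~al.(2019)]{cohen}
J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via
randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Degwekar et~al.(2019)]{degwekar}
A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in
robust classification and win-win results. In \emph{COLT}, 2019.

\bibitem[Giles(2008)]{giles}
M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research},
56, 2008.

\bibitem[Guo et~al.(2018)]{guo}
Y. Guo, C. Zhang, C. Zhang, and Y. Chen. Sparse DNNs with improved adversarial
robustness. In \emph{NeurIPS}, 2018.

\bibitem[Heinrich(2001)]{heinrich}
S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific
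Computing}, 2001.

\bibitem[Latorre et~al.(2020)]{latorre}
F. Latorre, P. Rolland, N. Hallak, and V. Cevher. Efficient proximal mapping of
the 1-path-norm of shallow networks. In \emph{ICML}, 2020. arXiv:2007.01003.

\bibitem[Lecuyer et~al.(2019)]{lecuyer}
M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness
to adversarial examples with differential privacy. In \emph{IEEE Symposium on
Security and Privacy}, 2019.

\bibitem[Ledoux(2001)]{ledoux}
M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

\bibitem[Li et~al.(2022)]{li}
B. Li, J. Jin, H. Zhong, J. E. Hopcroft, and L. Wang. Why robust generalization
in deep learning is difficult: Perspective of expressive power. In
\emph{NeurIPS}, 2022.

\bibitem[M\'ezard and Montanari(2009)]{mezard}
M. M\'ezard and A. Montanari. \emph{Information, Physics, and Computation}.
Oxford University Press, 2009.

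\bibitem[Neyshabur et~al.(2015)]{neyshabur}
B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural
networks. In \emph{COLT}, 2015.

\bibitem[Pisier(1981)]{pisier}
G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Salem and Zygmund(1947)]{salem}
R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proceedings of
the National Academy of Sciences}, 33, 1947.

\bibitem[Shmalo(2026)]{shmalo}
Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary
weights. arXiv:2607.07778, 2026.

\bibitem[Theisen et~al.(2019)]{theisen}
R. Theisen, J. M. Klusowski, H. Wang, N. S. Keskar, C. Xiong, and R. Socher.
Global capacity measures for deep ReLU networks via path sampling.
arXiv:1910.10245, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

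Start with $r_0=\lfloor N/(4k)\rfloor$ rows of $D$ edges, and fill all $kD$
positions of each row with independent uniform variables. For now, count
variables with multiplicity. There are at most $m^2$ edges.

A variable occurs a binomial number of times, with mean at most $D/4$. It
therefore occurs more than $D$ times with probability at most $(e/4)^D$. Since
$D\ge\log^{11}m$, with probability $1-o(1)$ no variable does.

Fix $U$ with $1\le|U|=d\le N/16$. An edge has more than $k/2$ positions in $U$
with probability at most $2^k16^{-k/2}=2^{-k}\le m^{-100}$. Hence (D2) fails with
probability at most $\sum_{d\ge1}m^dm^{2d}m^{-100d}=o(1)$.

Fix $I$ with $|I|\ge\varepsilon N/2$. By Chernoff's bound, an edge has fewer than
$\varepsilon k/4$ positions in $I$ with probability at most
$e^{-\varepsilon k/16}\le m^{-12}$. Hence (D3) fails with probability at most
$2^Nm^{2N}m^{-12N}=o(1)$.

Finally, delete every row that repeats a variable or shares two variables with
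another row. A given row is deleted with probability at most
\[
\frac{(kD)^2}N+\frac{r_0(kD)^4}{N^2}=o(1),
\]
because $D\le m^{1/5}$. By Markov's inequality, at least $r_0/2$ rows remain with
probability $1-o(1)$. Deleting rows preserves the other properties.\qed

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}

We first record the cost of representing a sinusoid.

\begin{lemma}\label{lem:sin}
Let $T\ge1$, $a\in\R^m$ and $b\in\R$. On the set $\{|a^Tx|\le T\}$, the function
$\sin(\pi a^Tx+b)$ is a uniform limit of networks with 1-path-norm at most
$CT\|a\|_1$.
\end{lemma}

\begin{proof}
A piecewise linear interpolant of $\sin(\pi t+b)$ on $[-T,T]$ is a constant plus
a combination of translates of $\max\{t,0\}$. The coefficients are its initial
slope and its changes of slope, whose absolute values sum to at most
$\pi+2\pi^2T$. Replace $\max\{t,0\}$ by $\sigma(\lambda t)/\lambda$. This leaves
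the path-norm unchanged. As $\lambda\to\infty$ the convergence is uniform on
bounded sets, since all these functions are 1-Lipschitz. Substitute $t=a^Tx$.
\end{proof}

Put $w_e=H^{-1}\sum_\ell\alpha_{\ell e}\xi_\ell$. By orthogonality,
$w_e^T\xi_\ell=\alpha_{\ell e}$ and $\|w_e\|_2\le1$, so
$\|w_e\|_1\le\sqrt H\le1/\kappa$. For arbitrary real $\xi,u,t$, define
\[
F(\xi,\kappa u,\kappa t)=\frac1M\sum_{e\in E}
\sin(\pi w_e^T\xi)\,\cos(\pi t_{i(e)})\,\chi_e(u).
\]
As a function of $x$, each summand is $\pi(k+2)/\kappa$-Lipschitz for the
$\ell_\infty$-norm.

\paragraph{Margin.} We have $\E_\alpha(s^\ell_e)^2=1/2$. By Hoeffding's
inequality and a union bound, with probability $1-o(1)$ we have
$\|s^\ell\|_2^2\ge M/4$ for all $\ell$.

Under $p_s$, $\E[\cos(\pi t_i)\mid u]=\psi_i/2$. The $\chi_e$ within a row are
independent, with mean $0$ and variance $1/2$. Thus $\E Q_e=1/4$, and
\eqref{eq:affine} gives $\E[\psi_{i(e)}\chi_e]=\theta s_e/8$. Consequently,
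\[
\E[yF(x)\mid y,\ell]=\frac{\theta\|s^\ell\|_2^2}{16M}\ge\frac\theta{64}.
\]
Given $(y,\ell)$, the variable $F(x)$ is an average of $r$ terms in $[-1,1]$, one
for each row. Terms of rows without a common variable are independent, and each
row meets at most $kD^2$ rows. The variance is therefore at most
$kD^2/r\le Ck^2m^{-3/5}$. This is $o(\theta^2)$, since $\theta^2\ge m^{-1/5}$.
By Chebyshev's inequality, $yF(x)\ge\theta/100$ with probability $1-o(1)$. We
condition $\mathcal D_\alpha$ on this event.

\paragraph{Robustness.} Fix $x\in[-1,1]^m$ and $\|\delta\|_\infty\le R$. As a
function of $\alpha$, the difference $F(x+\delta)-F(x)$ is an average of $M$
independent terms. Each term is odd in $(\alpha_{\ell e})_\ell$, hence centered,
and is bounded by $\pi(k+2)R/\kappa\le C\log^{-3}m$. Thus
\[
\Pr_\alpha\big[|F(x+\delta)-F(x)|>\theta/400\big]
\le2\exp(-cM\theta^2\log^6m)\le2\exp(-cm\log^3m).
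\]
Take a union bound over a $(1/m)$-net of pairs $(x,\delta)$, which has
$\exp(O(m\log m))$ elements. The discretization error is at most
$Ck/(\kappa m)=o(\theta)$. Hence, with probability $1-o(1)$, we have
$|F(x+\delta)-F(x)|\le\theta/200$ for all such pairs. On the conditioned task,
$yF(x+\delta)\ge\theta/200$.

\paragraph{Path-norm.} Each summand of $F$ is the average of the four functions
\[
\sin\Big(\pi\Big(w_e^T\xi\pm t_{i(e)}\pm\sum_{j\in e}u_j\Big)\Big).
\]
Each of these has the form $\sin(\pi a^Tx)$ with $\|a\|_1\le(k+2)/\kappa$, and
$|a^Tx|\le2(k+2)$ within distance $R$ of the support of the task. By
Lemma~\ref{lem:sin}, a network of 1-path-norm at most $Ck^2/\kappa$ approximates
$F$ there to within $\theta/400$. After division by this bound, it has
1-path-norm at most $1$, and its margin under perturbations of radius $R$ is at
least $c\theta\kappa/k^2=c\gamma\log^4m/k^2\ge\gamma$.\qed

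\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\paragraph{Part 1.} As in Lemma~\ref{lem:point}, choose $J$ with
$2^J\le C\gamma^{-2}$ and $|h(0)+\E G_J-h|\le\gamma/8$. Let $\tilde h$ be the
mean of $\lceil C\gamma^{-2}\log(1/\beta)\rceil$ independent copies of
$h(0)+G_J$. It has the stated size, and $P(\tilde h)\le1$. By Hoeffding's
inequality and Fubini's theorem, some outcome satisfies
$y\tilde h(x)\ge3\gamma/4$ with probability at least $1-\beta$. Conclude by
\eqref{eq:cert}.

\paragraph{Part 2: the task.} Let $\theta=C_0\gamma\le1/2$ and
$M=\lceil C_1N/\theta^2\rceil$, where $N$ is the largest integer with
$4N+M\le m$. The absolute constants $C_0,C_1$ are chosen below. We have
$N\ge c\theta^2m$, so the hypothesis on $m$ lets us assume that $N$ is large.

Take four groups of $N$ variables and $M$ independent edges, each of which picks
one uniform variable from each group. Draw $y\in\{\pm1\}$ and
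$u\in[-1,1]^{4N}$ uniformly and independently. Given these, draw independent
signs $t_e$ with
\[
\E\,t_e=y\,\theta\prod_{j\in e}\sign(u_j).
\]
The input is $x=(u,t)$, padded with zeros.

\paragraph{Separability.} Fix a smooth $\phi:\R\to[-1,1]$ that agrees with
$\sign$ outside $(-1/12,1/12)$, and put
\[
F(u,t)=\frac1M\sum_e\phi(t_e)\prod_{j\in e}\phi(u_j).
\]
Call $j$ \textit{frozen} if $|u_j|\ge1/3$. A perturbation of radius $1/4$ changes
neither $\phi(t_e)$ nor $\phi(u_j)$ for frozen $j$. By multilinearity, the
minimum of $yF$ over such perturbations is at least the minimum of
\[
F_z=\frac yM\sum_et_e\prod_{j\in e}z_j
\]
over the $z\in\{\pm1\}^{4N}$ that agree with $\sign(u)$ on the frozen variables.

Except with probability $4e^{-cN}$, at least $5N/8$ variables of each group are
frozen. Condition on $y$ and on such a $u$. For each admissible $z$, the mean of
$z_j\sign(u_j)$ over a group is at least $1/4$. Over the draw of the edges and of
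$t$, the quantity $F_z$ is therefore an average of $M$ independent signs with
mean at least $\theta/256$. For $C_1$ large, Hoeffding's inequality and a union
bound over $z$ give $\min_zF_z\ge\theta/512$, except with probability $e^{-N}$.
By Markov's inequality, for at least half of the choices of edges, this event has
probability at least $0.99$ over $(x,y)$. The final task is obtained by
conditioning on it.

Every summand of $F$ is the same smooth function of five coordinates. Its
restriction to $[-2,2]^5$ has a smooth periodic extension, whose Fourier
coefficients decay faster than any power. By Lemma~\ref{lem:sin}, $F$ is a
uniform limit on $[-2,2]^m$ of networks whose 1-path-norm is at most an absolute
constant $K$. Approximate $F$ to within $\theta/1024$ and divide by $K$. With
$C_0=1024K$, the conditioned task is $(\gamma,1/4)$-separable.

\paragraph{Small sets of edges.} Suppose that in a set of $d$ edges no variable
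occurs exactly once. Then, in each group, at least $d/2$ of the $d$ picks repeat
an earlier pick. For $d\le N$ this has probability at most
$(2^d(d/N)^{d/2})^4$. For $d\le d_0:=N^2/(200M)$, the expected number of such
sets is at most
\[
\binom Md16^d\Big(\frac dN\Big)^{2d}\le\Big(\frac{16eMd}{N^2}\Big)^d\le4^{-d}.
\]
These bounds sum to at most $1/3$. We can thus fix the edges so that
separability holds, and every nonempty set of at most $d_0$ edges has a variable
that occurs exactly once. Note that $d_0\ge c\gamma^4m$.

\paragraph{The attack.} Let $f$ depend on at most $d_0$ of the coordinates
$t_e$; it may depend on all of $u$. By removing these edges one at a time, we can
order them as $e_1,\dots,e_d$ so that $e_l$ has a variable $j_l$ that belongs to
none of $e_1,\dots,e_{l-1}$. Before conditioning, and given $y$, the vector
$(u,t_{e_1},\dots,t_{e_d})$ has density
\begin{equation}\label{eq:visible}
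\prod_{l=1}^d\Big(1+y\theta\,t_{e_l}\prod_{j\in e_l}\sign(u_j)\Big)
\end{equation}
relative to the uniform law.

For $a=\pm1$, let $T_a$ be the inverse of the increasing bijection
$v\mapsto v+a\theta(|v|-1)$ of $[-1,1]$. It moves each point by at most $\theta$,
and it maps the uniform law to the law with relative density
$1+a\theta\sign(v)$. Start from a uniform point. For $l=1,\dots,d$ in turn, apply
$T_a$ to $u_{j_l}$, where
\[
a=y\,t_{e_l}\prod_{j\in e_l\setminus\{j_l\}}\sign(u_j)
\]
is evaluated at the current point. Inductively, the density before step $l$ is
the product of the first $l-1$ factors of \eqref{eq:visible}. These factors do
not involve $u_{j_l}$, which is therefore uniform and independent of the other
coordinates. Hence step $l$ multiplies the density by the $l$-th factor.

The variables $j_l$ are distinct, so no coordinate moves by more than $\theta$.
Running this procedure for both labels from the same starting point couples the
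two classes within distance $\theta$ of that point. Whichever label $f$ assigns
to it, one of the two coupled samples is not robustly classified. Hence
$\err_\theta(f)\ge1/2$ before conditioning, and $\err_\theta(f)\ge0.49$
afterwards.\qed

\end{document}
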